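\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[A short proof for Catoni type joint estimation]{A short proof of the deviation bounds for Catoni type joint robust estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Liu, Sun and Xu showed that two coupled Catoni type equations estimate a mean with the sharp sub-Gaussian constant, together with the variance, when a moment of order $2\beta\in(2,4]$ is finite. We give a short and self-contained proof of their theorem. It has explicit constants and does not need their smoothness assumption on the influence function.

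The main observation is that, by Bernoulli's inequality, one exponential moment controls Catoni's equation on a whole interval of scales. The probabilistic part of the proof then consists of four applications of Markov's inequality, and the intermediate value theorem replaces the Poincar\'e--Miranda theorem. One further lemma gives the corresponding results for linear and ridge regression.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When data have heavy tails, a few large observations can move the sample mean far from its target. Robust estimators restore sub-Gaussian deviations by damping such observations, and the right amount of damping depends on the variance. If the variance is estimated from the same sample, the terms of the estimating equation are no longer independent. This paper shows that, for Catoni type equations, an elementary inequality removes this difficulty.

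\subsection{Catoni estimation}

Catoni \cite{Ca12} estimates a mean by a root of $\sum_i\psi_1(\alpha(X_i-\theta))=0$, where
\begin{equation}\label{env1}
-\log\Bigl(1-x+\frac{x^2}{2}\Bigr)\le\psi_1(x)\le\log\Bigl(1+x+\frac{x^2}{2}\Bigr),\qquad x\in\R.
\end{equation}
For fixed $\alpha$ and $\theta$, the exponential of the sum is bounded by a product of independent quadratic factors, to which Markov's inequality applies. Chen et al.\ \cite{CJLX21} adapted this argument to a finite moment of order $\beta$ by means of the envelope
\begin{equation}\label{env2}
-\log\Bigl(1-x+\frac{|x|^\beta}{\beta}\Bigr)\le\psi_2(x)\le\log\Bigl(1+x+\frac{|x|^\beta}{\beta}\Bigr),\qquad x\in\R.
\end{equation}

\subsection{Joint estimation of location and scale}

Simultaneous equations for location and scale go back to Huber \cite{Hu64}. Under heavy tails, data-driven scales were studied by Catoni \cite{Ca12} under a kurtosis bound, and by Wang et al.\ \cite{WZZZ21}, Sun \cite{Su21}, and Lee and Valiant \cite{LV22}. Li, Liu, Sun and Xu \cite{LLSX} couple a $\psi_1$-equation for the mean with a $\psi_2$-equation for the variance. Their main result \cite[Theorem 2.2]{LLSX} places a solution in a small rectangle around the true parameters, and their Theorems 2.4 and 2.5 treat regression.

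The proof in \cite{LLSX}, the only one we know, checks the signs of the two equations on the sides of the rectangle and applies the Poincar\'e--Miranda theorem. The sign of the first equation is needed uniformly in the scale. To get it, the authors differentiate in the scale, write the derivative as a double integral of $\psi_1''$, and bound three resulting empirical sums. This requires the assumption $|\psi_1''(x)|\le M\min\{1,x^{-2}\}$. For the second equation they locate the roots of auxiliary functions $a|x|^\beta+bx+c$.

Two later papers are related. Cai, Li and Xu \cite{CLX26} prove normal approximations for Catoni type estimators, and a regression bound at a deterministic scale. Rubtsov \cite{Ru26} analyses the different estimator of \cite{Su21}. He covers each of a few ranges of scales by one product of quadratic factors and verifies the necessary inequalities by computer. That use of a common majorant is the closest precedent for our treatment of the scale.

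\subsection{Contributions and methods}

We prove \cite[Theorem 2.2]{LLSX} in full, with no assumption on $\psi_1''$. The proof differs from the original one in three ways.

\smallskip
\noindent\textbf{(i) One majorant for all scales.}
By \eqref{env1} and Bernoulli's inequality,
\begin{equation}\label{bern}
e^{\psi_1(sx)/s}\le\Bigl(1+sx+\frac{s^2x^2}{2}\Bigr)^{1/s}\le 1+x+\frac{sx^2}{2},\qquad s\ge1.
\end{equation}
The linear term on the right does not depend on $s$. Catoni's argument for one scale therefore covers an interval of scales, and only the quadratic term changes. This replaces the differentiation and the three extra concentration bounds. Keeping one more term of the binomial series makes the second-order constant in the bound for the mean absolute.

\smallskip
\noindent\textbf{(ii) No root finding.}
In the variance equation we take the supremum over the location one observation at a time, as in \cite{LLSX}. We do so only at the two extreme scales, where the sign can be read off from a linear inequality.

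\smallskip
\noindent\textbf{(iii) No fixed point theorem.}
At each scale, the solutions of the first equation form a convex set. The intermediate value theorem then gives a joint solution, in any dimension. This is Huber's classical route to existence (see \cite[Section 6.4]{HR09}), arranged so that roots need not be unique.

\smallskip
For regression, \eqref{bern} gives a uniform linearization of the first equation, which handles the ordinary and the penalized problem together. Here we also place bounded design weights in the exponent, as is done at a fixed scale in \cite{LLSX,CLX26}.

Section \ref{sec:results} states the theorems. Appendix \ref{app:aux} contains three elementary lemmas, and Appendix \ref{app:mean} completes the proof of the main theorem. Appendix \ref{app:reg} treats regression. No result of the papers above is used in the proofs.

\subsection{Notation}

Throughout, $\beta\in(1,2]$, $\epsilon\in(0,1/6)$, and $\psi_1,\psi_2$ are continuous non-decreasing functions satisfying \eqref{env1} and \eqref{env2}. The noise has variance $\sigma^2>0$ and central absolute moment $m_{2\beta}<\infty$ of order $2\beta$. The parameter has dimension $d$, with $d=1$ for the mean. We put
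\[
\alpha_1=\sqrt{\frac{2\log(d\epsilon^{-1})}{n}},\qquad
\alpha_2=\Bigl(\frac{\log(\epsilon^{-1})}{n}\Bigr)^{1/\beta},\qquad
\delta=\alpha_2^{\beta-1},\qquad
\kappa=\frac{m_{2\beta}}{\sigma^{2\beta}}\ge1,
\]
and $q(x)=1+x+x^2/2$. Thus $q\ge1/2$, and \eqref{env1} reads $e^{\pm\psi_1(x)}\le q(\pm x)$.

\section{The joint estimators and their error bounds}\label{sec:results}

\subsection{Joint mean and variance estimation}

Let $X_1,\dots,X_n$ be i.i.d.\ with mean $\mu$, variance $\sigma^2$ and $\E|X_i-\mu|^{2\beta}=m_{2\beta}$. The equations of \cite{LLSX} are
\begin{equation}\label{sys}
\begin{cases}
\displaystyle f_1(\theta,v):=\frac1n\sum_{i=1}^n\psi_1\Bigl(\alpha_1\frac{X_i-\theta}{v}\Bigr)=0,\\[10pt]
\displaystyle f_2(\theta,v):=\frac1n\sum_{i=1}^n\psi_2\Bigl(\alpha_2\Bigl(\frac{(X_i-\theta)^2}{v^2}-1\Bigr)\Bigr)=0.
\end{cases}
\end{equation}

\begin{thm}\label{thm:mean}
Let $n\ge 2(40\kappa)^{4/(\beta-1)}\log(\epsilon^{-1})$. With probability at least $1-4\epsilon$, the system \eqref{sys} has a solution $(\widehat\theta,\widehat v)$ such that
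\[
|\widehat\theta-\mu|\le\sigma(1+\delta)\sqrt{\frac{2\log(\epsilon^{-1})}{n}},
\qquad
\frac{\sigma}{\sqrt{1+20\kappa\delta}}\le\widehat v\le\frac{\sigma}{\sqrt{1-20\kappa\delta}},
\]
where $\delta=(\log(\epsilon^{-1})/n)^{(\beta-1)/\beta}$.
\end{thm}

This is \cite[Theorem 2.2]{LLSX} with $c_0=20\kappa$ and $c_1=1$, with $4\epsilon$ in place of $6\epsilon$, and without the smoothness assumption. As there, the assertion is the existence of a solution with these bounds. We have not optimized the constants. The proof is in Appendix \ref{app:mean}.

\subsection{Joint regression}

Let $(y_i,\bx_i)\in\R\times\R^d$, $1\le i\le n$, be i.i.d., with $y_i=\langle\bx_i,\bt^*\rangle+\varepsilon_i$ and
\[
\E[\varepsilon_i\mid\bx_i]=0,\qquad \E[\varepsilon_i^2\mid\bx_i]=\sigma^2,\qquad \E[|\varepsilon_i|^{2\beta}\mid\bx_i]=m_{2\beta}.
\]
All probabilities are conditional on the design. Put $L=\max_i\|\bx_i\|_2$, and assume that the smallest eigenvalue of $\mathbf S_n=\frac1n\sum_i\bx_i\bx_i^{T}$ is at least $c_l>0$. The equations are
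\begin{equation}\label{sysreg}
\begin{cases}
\displaystyle \widetilde f_1(\bt,v):=\frac1n\sum_{i=1}^n\bx_i\,\psi_1\Bigl(\alpha_1\frac{y_i-\langle\bx_i,\bt\rangle}{v}\Bigr)=\bm0,\\[10pt]
\displaystyle \widetilde f_2(\bt,v):=\frac1n\sum_{i=1}^n\psi_2\Bigl(\alpha_2\Bigl(\frac{(y_i-\langle\bx_i,\bt\rangle)^2}{v^2}-1\Bigr)\Bigr)=0.
\end{cases}
\end{equation}

\begin{thm}\label{thm:reg}
There is $C=C(\kappa,\beta,L^2/c_l)$ with the following property. If $n\ge Cd[\log(\epsilon^{-1})+1]$, then
\[
\bar\eta:=(11\kappa+80L^2/c_l)(\sqrt d\,\alpha_1+\delta)\le\tfrac12,
\]
and with probability at least $1-4\epsilon$ the system \eqref{sysreg} has a solution such that
\[
\|\widehat{\bt}-\bt^*\|_2\le\frac{30L}{c_l}\,\sigma\sqrt{\frac{d\log(d\epsilon^{-1})}{n}},
\qquad
\frac{\sigma}{\sqrt{1+\bar\eta}}\le\widehat v\le\frac{\sigma}{\sqrt{1-\bar\eta}}.
\]
\end{thm}

This gives \cite[Theorem 2.4]{LLSX}, whose constants may depend on $L$ and $c_l$. We have not tried to optimize that dependence.

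\subsection{Joint ridge regression}

In the same model, let $\lambda_0\ge0$ and consider
\begin{equation}\label{sysridge}
\widetilde f_1(\bt,v)-\lambda_0\alpha_1\bt=\bm0,\qquad \widetilde f_2(\bt,v)=0.
\end{equation}

\begin{thm}\label{thm:ridge}
Put
\[
\theta_0=\frac{30}{\lambda_0+c_l/\sigma}\biggl(L\sqrt{\frac{d\log(d\epsilon^{-1})}{n}}+\lambda_0\|\bt^*\|_2\biggr),
\qquad
\bar\eta=\Bigl(22\kappa+\frac{8L}{\sigma}\Bigr)\Bigl(\delta+\frac{\theta_0}{\theta_0+1/2}\Bigr).
\]
If $\bar\eta<1$, then with probability at least $1-4\epsilon$ the system \eqref{sysridge} has a solution such that
\[
\|\widehat{\bt}-\bt^*\|_2\le\theta_0,
\qquad
\frac{\sigma}{\sqrt{1+\bar\eta}}\le\widehat v\le\frac{\sigma}{\sqrt{1-\bar\eta}}.
\]
\end{thm}

\begin{rem}
These are the bounds of \cite[Theorem 2.5]{LLSX}. The condition $\bar\eta<1$ says only that the upper bound for $\widehat v$ is defined. It is implicit in that statement, and a condition of this form is assumed in its proof. The sample size condition $n\ge Cd(c_l+\lambda_0)^{-1}[\log(\epsilon^{-1})+1]$ stated there cannot replace it. Indeed, take $n=d=1$, $x_1=1$, $\theta^*=0$, $\mathbb P(\varepsilon_1=0)=1/2$ and $\lambda_0$ large. When $y_1=0$, the first equation forces $\theta=0$, and then $\widetilde f_2=\psi_2(-\alpha_2)<0$. So a solution exists with probability at most $1/2$, however small $\epsilon$ is.
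\end{rem}

Theorems \ref{thm:reg} and \ref{thm:ridge} are proved in Appendix \ref{app:reg}.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

The first lemma is Catoni's use of Markov's inequality.

\begin{lem}\label{lem:markov}
Let $W_1,\dots,W_n$ be independent positive random variables with $\E W_i\le1+m$, where $m\in\R$. With probability at least $1-\epsilon$,
\[
\frac1n\sum_{i=1}^n\log W_i<m+\frac{\log(\epsilon^{-1})}{n}.
\]
\end{lem}

\begin{proof}
Since $\E\prod_iW_i\le e^{nm}$, we have $\mathbb P(\prod_iW_i\ge e^{nm}/\epsilon)\le\epsilon$.
\end{proof}

The second lemma sharpens \eqref{bern} near the origin.

\begin{lem}\label{lem:bern}
For $1\le s\le2$ and $x\in\R$,
\[
q(sx)^{1/s}\le q(x)+(s-1)\min\{x^2,|x|^3\}.
\]
\end{lem}

\begin{proof}
For $|x|\ge1/2$ this follows from \eqref{bern}. On $[0,\infty)$ we have $(\log q)''=(1-q)/q^2\le0$ and $\log q(0)=0$, so $q(sx)^{1/s}\le q(x)$ for $x\ge0$. For $-1/2<x<0$, put $y=sx(1+sx/2)\in[-1/2,0]$. Every non-constant term of the binomial series of $q(sx)^{1/s}=(1+y)^{1/s}$ is non-positive. Hence
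\[
q(sx)^{1/s}\le1+\frac ys-\frac{s-1}{2s^2}\,y^2
=q(x)+\frac{s-1}{2}\,x^2\Bigl[1-\Bigl(1+\frac{sx}{2}\Bigr)^2\Bigr],
\]
and the bracket is at most $s|x|\le2|x|$.
\end{proof}

The third lemma turns signs on the boundary into a solution.

\begin{lem}\label{lem:exist}
Let $B\subset\R^d$ be a closed ball of positive radius centred at $\bt^*$, and let $I=[v_0,V_0]$. Let $F:B\times I\to\R^d$ and $g:B\times I\to\R$ be continuous, with $F(\cdot,v)=-\nabla H_v$ for differentiable convex functions $H_v$ on $\R^d$. Suppose that
\[
\langle F(\bt,v),\bt-\bt^*\rangle<0\ \text{ on }\partial B\times I,
\qquad
g(\cdot,v_0)>0>g(\cdot,V_0)\ \text{ on }B.
\]
Then $F$ and $g$ have a common zero in $B\times I$.
\end{lem}

\begin{proof}
At each point of $\partial B$, the function $H_v$ decreases towards the centre. Its minimizers over $B$ are therefore exactly the zeros of $F(\cdot,v)$, and they form a non-empty convex set $S_v$. The two sets
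\[
I_\pm=\{v\in I:\ \pm g(\bt,v)\ge0\text{ for some }\bt\in S_v\}
\]
are closed, being projections of the compact sets $\{F=\bm0,\ \pm g\ge0\}$. They cover the interval $I$, with $v_0\in I_+$ and $V_0\in I_-$, so they share a point $v$. By the intermediate value theorem, $g(\cdot,v)$ vanishes somewhere on $S_v$.
\end{proof}

The convexity hypothesis holds for all three systems. A primitive $\Psi$ of $\psi_1$ is convex, and for \eqref{sysridge} we take
\[
H_v(\bt)=\frac{v}{n\alpha_1}\sum_{i=1}^n\Psi\Bigl(\alpha_1\frac{y_i-\langle\bx_i,\bt\rangle}{v}\Bigr)+\frac{\lambda_0\alpha_1}{2}\|\bt\|_2^2.
\]
The systems \eqref{sysreg} and \eqref{sys} are special cases. The interval $I$ will always have endpoints
\begin{equation}\label{interval}
v_0=\sigma(1+\eta)^{-1/2},\qquad V_0=\sigma(1-\eta)^{-1/2},\qquad\text{where }0<\eta\le\tfrac12.
\end{equation}
Then $\sigma\le V_0\le\sqrt2\,\sigma$, and for $v\in I$ the ratio $s=V_0/v$ satisfies
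\begin{equation}\label{ratio}
1\le s\le(1-\eta)^{-1}\le1+2\eta\le2.
\end{equation}

\section{Joint mean and variance estimation}\label{app:mean}

\subsection{The strategy for the proof of Theorem \ref{thm:mean}}

Replacing $X_i,\theta,v$ by $(X_i-\mu)/\sigma$, $(\theta-\mu)/\sigma$, $v/\sigma$, we may assume that $\mu=0$ and $\sigma=1$. Put
\[
t=(1+\delta)\alpha_1,\qquad \eta=20\kappa\delta.
\]
Since $\log(\epsilon^{-1})\le n$ and $\beta\le2$, we have $\alpha_2\le\alpha_1\le\sqrt2\,\delta$. The condition on $n$ thus gives
\begin{equation}\label{small}
\delta\le\alpha_1^{\beta-1}\le(40\kappa)^{-2},\qquad t\le2\delta,\qquad 11\kappa\delta+4t\le\eta\le\tfrac12.
\end{equation}
Define $v_0,V_0$ by \eqref{interval}. As in \cite{LLSX}, we determine the signs of $f_1$ and $f_2$ on the sides of the rectangle $[-t,t]\times[v_0,V_0]$. Each side takes one application of Lemma \ref{lem:markov}.

\begin{lem}\label{lem:loc}
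With probability at least $1-2\epsilon$, we have $f_1(-t,v)>0>f_1(t,v)$ for all $v\in[v_0,V_0]$.
\end{lem}

We state the next lemma for general $t$ and $\eta$, so that it also applies to regression.

\begin{lem}\label{lem:scale}
Let $Z_1,\dots,Z_n$ be independent, with $\E Z_i^2=1$ and $\E|Z_i|^{2\beta}=\kappa$. Let $t\ge0$ and $11\kappa\delta+4t\le\eta\le1/2$. With probability at least $1-2\epsilon$, for both choices of sign and all $h_1,\dots,h_n\in[-t,t]$,
\[
\pm\sum_{i=1}^n\psi_2\Bigl(\alpha_2\bigl[(1\mp\eta)(Z_i-h_i)^2-1\bigr]\Bigr)<0.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
By \eqref{small}, Lemma \ref{lem:scale} applies to $Z_i=X_i$. Taking every $h_i$ equal to $\theta$, it gives $f_2(\theta,v_0)>0>f_2(\theta,V_0)$ for all $|\theta|\le t$. With probability at least $1-4\epsilon$, this and the conclusion of Lemma \ref{lem:loc} both hold. Lemma \ref{lem:exist} then gives a solution in $[-t,t]\times[v_0,V_0]$, as claimed.
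\end{proof}

\subsection{Proof of Lemma \ref{lem:loc}}

Fix a sign, and put $a=\alpha_1/V_0$ and $\xi_i=a(\pm X_i-t)$. Let $v\in[v_0,V_0]$ and $s=V_0/v$. By \eqref{env1}, Lemma \ref{lem:bern}, \eqref{ratio} and $2<1+\beta\le3$,
\[
\exp\Bigl\{\pm\frac1s\,\psi_1\Bigl(\alpha_1\frac{X_i\mp t}{v}\Bigr)\Bigr\}
\le q(s\xi_i)^{1/s}\le q(\xi_i)+2\eta|\xi_i|^{1+\beta}=:W_i.
\]
The variable $W_i$ does not depend on $v$. Since $1+\beta\le2\beta$, Minkowski's inequality gives
\[
\E|\xi_i|^{1+\beta}\le\alpha_1^{1+\beta}\bigl(\kappa^{1/(2\beta)}+t\bigr)^{1+\beta}\le8\kappa\alpha_1^{1+\beta}.
\]
Also $\E q(\xi_i)=1-at+a^2(1+t^2)/2$. Using $t=(1+\delta)\alpha_1\le\eta$, $(1-\eta)\alpha_1\le a\le\alpha_1$ and \eqref{small}, we obtain
\begin{align*}
\E W_i-1+\frac{\alpha_1^2}{2}
&\le-a\alpha_1\delta+\frac{(\alpha_1-a)^2+a^2t^2}{2}+16\kappa\eta\alpha_1^{1+\beta}\\
&\le\alpha_1^2\Bigl(-\frac\delta2+\eta^2+16\kappa\eta\alpha_1^{\beta-1}\Bigr)
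\le\alpha_1^2\delta\Bigl(-\frac12+720\kappa^2\alpha_1^{\beta-1}\Bigr)<0.
\end{align*}
Apply Lemma \ref{lem:markov} with $m=-\alpha_1^2/2=-\log(\epsilon^{-1})/n$. With probability at least $1-\epsilon$,
\[
\pm\frac{v}{V_0}\,f_1(\pm t,v)\le\frac1n\sum_{i=1}^n\log W_i<0\qquad\text{for all }v\in[v_0,V_0].
\]
A union bound over the two signs finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:scale}}

Fix a sign and put $Y_i=(1\mp\eta)(Z_i-h_i)^2-1$. Since $\eta\le1/2$ and $|h_i|\le t\le1/8$,
\[
-1\le Y_i\le3Z_i^2,\qquad \pm Y_i\le\pm(Z_i^2-1)-\eta Z_i^2+t(3|Z_i|+1).
\]
By \eqref{env2}, $e^{\pm\psi_2(\alpha_2Y_i)}\le1+\alpha_2(\pm Y_i+\delta|Y_i|^\beta)\le W_i$, where
\[
W_i:=1+\alpha_2\Bigl[\pm(Z_i^2-1)-\eta Z_i^2+t(3|Z_i|+1)+\delta\bigl(1+9|Z_i|^{2\beta}\bigr)\Bigr]
\]
does not depend on $h_i$. Moreover,
\[
\E W_i\le1+\alpha_2(-\eta+4t+10\kappa\delta)\le1-\alpha_2\delta=1-\frac{\log(\epsilon^{-1})}{n}.
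\]
Lemma \ref{lem:markov} and a union bound over the two signs finish the proof. \qed

\begin{rem}
Lemma \ref{lem:bern} serves only to make $c_1$ independent of $m_{2\beta}$. The statement of \cite[Theorem 2.2]{LLSX} asks for this, although the rectangle used in its proof has $c_1\ge c_0$. If $c_1=c_0=20\kappa$ is acceptable, then \eqref{bern} suffices, and so does the weaker sample size condition $\eta=20\kappa\delta\le1/2$. Indeed, take $t=V_0\alpha_1\le2\delta$ and $W_i=1+\xi_i+V_0\xi_i^2/(2v_0)$ in the proof of Lemma \ref{lem:loc}. Since $t^2\le\eta^2/2$,
\[
\E W_i=1-\alpha_1^2+\frac{\alpha_1^2}{2}(1+t^2)\sqrt{1-\eta^2}\le1-\frac{\alpha_1^2}{2}.
\]
The rest of the proof is unchanged, and $t\le(1+\eta)\alpha_1$.
\end{rem}

\section{Joint regression and ridge regression}\label{app:reg}

\subsection{The strategy for the proofs of Theorems \ref{thm:reg} and \ref{thm:ridge}}

Both theorems follow from one statement.

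\begin{prop}\label{prop}
Let $\lambda_0\ge0$, and put
\[
R=\frac{20\sqrt d\,L\alpha_1+2\lambda_0\|\bt^*\|_2}{\lambda_0+c_l/\sigma},
\qquad
\eta=11\kappa\delta+\frac{4LR}{\sigma}.
\]
Suppose that $\eta\le1/2$, and define $v_0,V_0$ by \eqref{interval}. With probability at least $1-4\epsilon$, the system \eqref{sysridge} has a solution in
$\mathcal K=\{\bt:\|\bt-\bt^*\|_2\le R\}\times[v_0,V_0]$.
\end{prop}

The only new ingredient is the following linearization.

\begin{lem}\label{lem:lin}
Under the hypotheses of Proposition \ref{prop}, with probability at least $1-2\epsilon$,
\[
\Bigl\|\widetilde f_1(\bt,v)+\frac{\alpha_1}{v}\mathbf S_n(\bt-\bt^*)\Bigr\|_\infty<10L\alpha_1^2
\qquad\text{for all }(\bt,v)\in\mathcal K.
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop}]
On the event of Lemma \ref{lem:lin}, for $\|\bt-\bt^*\|_2=R$ and $v\in[v_0,V_0]$,
\[
\bigl\langle\widetilde f_1(\bt,v)-\lambda_0\alpha_1\bt,\ \bt-\bt^*\bigr\rangle
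<\alpha_1R\Bigl[10\sqrt d\,L\alpha_1+\lambda_0\|\bt^*\|_2-\Bigl(\lambda_0+\frac{c_l}{v}\Bigr)R\Bigr]\le0,
\]
because $v\le2\sigma$. Next apply Lemma \ref{lem:scale} with $Z_i=\varepsilon_i/\sigma$, $t=LR/\sigma$ and $h_i=\langle\bx_i,\bt-\bt^*\rangle/\sigma$. With probability at least $1-2\epsilon$, it gives $\widetilde f_2(\bt,v_0)>0>\widetilde f_2(\bt,V_0)$ whenever $\|\bt-\bt^*\|_2\le R$. Lemma \ref{lem:exist} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We have $dc_l\le\operatorname{tr}\mathbf S_n\le L^2$. The condition on $n$ therefore gives
\[
d\alpha_1^2\le\frac{2[1+\log(L^2/c_l)]}{C},\qquad \delta\le C^{-(\beta-1)/\beta},
\]
so $\bar\eta\le1/2$ when $C$ is large enough. Apply Proposition \ref{prop} with $\lambda_0=0$. Then $R=20\sigma\sqrt d\,L\alpha_1/c_l$ and $\eta\le\bar\eta$, and the theorem follows since $20\sqrt2<30$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
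The condition $\bar\eta<1$ forces $\theta_0<1/2$. Hence $R\le\theta_0\le\theta_0/(\theta_0+1/2)$ and $\eta\le\bar\eta/2<1/2$. Apply Proposition \ref{prop}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lin}}

Since $\mathbf S_n$ is nonsingular, $d\le n$. Also $\log(\epsilon^{-1})/n\le\delta\le1/22$, so $\alpha_1^2\le2/e+1/11<1$.

For $|w|\le1$ and $1\le s\le2$, \eqref{env1} and Bernoulli's inequality give
\[
e^{w\psi_1(sx)/s}\le q(\operatorname{sign}(w)\,sx)^{|w|/s}\le1+wx+x^2.
\]
Put $x=a-b$, where $a\in\R$ and $|b|\le\alpha_1/8$, and multiply by $e^{wb}$. For $|y|\le1/8$ we have $e^y(1-y)\le1$, $|e^y-1|\le2|y|$ and $e^y\le2$. Therefore
\begin{equation}\label{lin}
\begin{split}
\exp\Bigl\{\frac ws\,\psi_1\bigl(s(a-b)\bigr)+wb\Bigr\}
&\le1+wa+2|ab|+2(a-b)^2\\
&\le1+wa+3\bigl(|a|+\alpha_1/8\bigr)^2.
\end{split}
\end{equation}

Fix a coordinate $k$ and a sign. For $(\bt,v)\in\mathcal K$, use \eqref{lin} with
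\[
s=\frac{V_0}{v},\qquad w=\pm\frac{x_{ik}}{L},\qquad a=\frac{\alpha_1\varepsilon_i}{V_0},\qquad b=\frac{\alpha_1\langle\bx_i,\bt-\bt^*\rangle}{V_0}.
\]
This is allowed by \eqref{ratio} and $LR/\sigma\le1/8$. The last expression in \eqref{lin} is then a variable $W_i$ that does not depend on $(\bt,v)$, and $\E W_i\le1+3(9\alpha_1/8)^2\le1+4\alpha_1^2$. Apply Lemma \ref{lem:markov} with $\epsilon/d$ in place of $\epsilon$. With probability at least $1-\epsilon/d$,
\[
\pm\frac{1}{sL}\Bigl[\widetilde f_1(\bt,v)+\frac{\alpha_1}{v}\mathbf S_n(\bt-\bt^*)\Bigr]_k
\le\frac1n\sum_{i=1}^n\log W_i<5\alpha_1^2
\qquad\text{on }\mathcal K.
\]
Since $s\le2$, a union bound over the $2d$ choices finishes the proof. \qed

\begin{thebibliography}{99}

\bibitem{CLX26} Cai, Z., Li, X., \& Xu, L. (2026). Berry--Esseen bounds and moderate deviations for Catoni-type robust estimation. \emph{arXiv:2602.12589}.

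\bibitem{Ca12} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 48}(4), 1148--1185.

\bibitem{CJLX21} Chen, P., Jin, X., Li, X., \& Xu, L. (2021). A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. \emph{Electronic Journal of Statistics, 15}(2), 5523--5544.

\bibitem{Hu64} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics, 35}(1), 73--101.

\bibitem{HR09} Huber, P. J., \& Ronchetti, E. M. (2009). \emph{Robust Statistics} (2nd ed.). Wiley.

\bibitem{LV22} Lee, J. C. H., \& Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\R$. In \emph{2021 IEEE 62nd Annual Symposium on Foundations of Computer Science}, 672--683.

\bibitem{LLSX} Li, X., Liu, J. S., Sun, Q., \& Xu, L. (2025). Tuning free Catoni type joint robust estimation. \emph{arXiv:2511.11054}.

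\bibitem{Ru26} Rubtsov, B. (2026). Finite-sample bounds for mean estimation with an estimated scale. \emph{arXiv:2612.09049}.

\bibitem{Su21} Sun, Q. (2021). Do we need to estimate the variance in robust mean estimation? \emph{arXiv:2107.00118}.

\bibitem{WZZZ21} Wang, L., Zheng, C., Zhou, W., \& Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. \emph{Statistica Sinica, 31}(4), 2153--2177.

\end{thebibliography}

\end{document}
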